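\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tesc}{\tau_{\mathrm{esc}}}
\newcommand{\tlock}{\tau_{\mathrm{lock}}}
\newcommand{\tseed}{\tau_{\mathrm{seed}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Saddle-Point Escape in Muon by Completing a Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

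\begin{document}
\maketitle

\begin{abstract}
Long, Gu and Xie state that the Muon optimizer leaves a neighborhood of a saddle point in a time independent of the dimension. Their argument uses singular subspace perturbation theory, local laws and contour integration. We prove this conclusion by completing a square. Every Muon step has Frobenius length at least $\eta\sqrt d/50$, so a ball of radius $r_0$ is left in one step once $\eta\sqrt d\ge100r_0$. Their incubation bound, stopped at escape, and their ejection bound follow in their limit $d\to\infty$, with no hypothesis on the signal or the noise. We also prove a two-phase bound valid in every dimension for quadratic saddles. Their theorem is not true in its most literal reading. We give counterexamples to the unstopped incubation bound, to uniformity of either bound in the learning rate, and to the claim that the trajectory is confined to a ray.
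\end{abstract}

\section{Introduction}

Gradient descent is slow near a saddle point because its steps shrink with the gradient. For the large weight matrices of language models, one also wants to know whether the delay grows with the size of the matrix. Muon \citep{jordan2024muon} normalizes its momentum and then applies five Newton--Schulz iterations. The variant of Liu et al.\ \citep{liu2025muon} multiplies the result by $0.2\eta\sqrt d$, where $\eta$ is the learning rate and $d$ is a side length of the matrix.

The main theorem of Long, Gu and Xie \citep[Theorem~2]{long2026dimension} says that this variant has a dimension-free escape time. It divides the escape into incubation, which ends when the accumulated signal passes a locking threshold, and ejection. The supporting argument includes a sub-Gaussian $l_{2,\infty}$ perturbation theorem, a resolvent calculation and a series of lemmas, whose purpose is to control the \emph{direction} of the update.

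Escape, however, is defined there as exit from a Frobenius ball of fixed radius. In high dimension it is enough to control the \emph{length} of the update, and this needs only the positivity of one quadratic polynomial.

\textbf{Our Contributions.}\\
\textbf{(1) An Elementary Proof of Dimension-Free Escape (Theorem~\ref{thm:main}):} We obtain the two time bounds of \citep{long2026dimension} from a completed square and the triangle inequality. The proof uses no probability and no outside result.\\
\textbf{(2) Two Phases in Every Dimension (Theorem~\ref{thm:finite}):} For a quadratic saddle whose signal has risen above the projected noise, one scalar recursion gives geometric growth at a rate proportional to $\eta\lambda$, followed by ballistic ejection.\\
\textbf{(3) The Clauses That Cannot Be Proved (Proposition~\ref{prop:false}):} The original statement leaves several quantifiers open, and Remark~\ref{rem:reading} says how we fix them. We do not prove the stronger readings. We show that they are false under the original hypotheses.

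\section{Related Work}

\textbf{Normalization and Saddle Points.} The idea that a normalized method does not slow down at a saddle is well established. Levy \citep{levy2016} analyzed noisy normalized gradient descent. Murray, Swenson and Kar \citep{murray2017} bounded the time that normalized gradient flow spends near a nondegenerate saddle by a dimension-independent multiple of the radius. Rhee, Simon and Karkada \citep{rhee2026} observe the same uniform speed for Muon in matrix factorization. Gonon, Mu\c{s}at and Boumal \citep{gonon2026} show that exact polar steps of fixed size generically prevent convergence to a minimizer. Theorem~\ref{thm:main} applies this principle to a step that grows like $\sqrt d$.

\textbf{Finite Newton--Schulz Maps.} The estimates in Lemma~\ref{lem:ns} are known, and we reprove them to be self-contained. Do, Dereich and Jentzen \citep[Lemma~3.12]{do2026} bound the iteration from below by multiplying the minima of its factors, as we do. Peng, Wang and Yu \citep{peng2026} prove that each singular value is multiplied by a factor in $[17/25,a^5]$ and stays at most $5/4$. They deduce alignment inequalities and dimension-independent stationarity rates. Related bounds appear in Chang, Liu and Yuan \citep{chang2025}, and Covic et al.\ \citep{covic2026} write the finite iteration as a preconditioner. Our contribution is to show that these estimates already contain the escape theorem.

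\textbf{Growth Along Negative Curvature.} Geometric growth of the unstable component is the usual mechanism in escape proofs, both without momentum \citep{jin2017} and with it \citep{wang2021}. Theorem~\ref{thm:finite} follows this pattern, with the division into two phases taken from \citep{long2026dimension}. Later work of Long \citep{long2026depth} concerns a different question, namely which saddles a continuous-time Newton--Schulz flow visits. We know of no other proof of the theorem considered here.

\section{Theoretical Results}

Section~\ref{sec:guarantees} gives the setting and the statements, and Section~\ref{sec:overview} describes the arguments. Complete proofs are in Appendices~\ref{app:proofs} and~\ref{app:counter}.

\subsection{Main Theoretical Guarantees}\label{sec:guarantees}

The weights lie in $\R^{m\times n}$, with $\ip AB=\operatorname{tr}(A^\top B)$ and $D=mn$. The number $d$ may be either $\min(m,n)$ or $\max(m,n)$. We write $x\wedge y=\min(x,y)$ and $\log^+x=\max(\log x,0)$.

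\begin{algorithm}[ht]
\caption{Muon, in the form analyzed in \citep{long2026dimension}}\label{alg:muon}
\begin{algorithmic}[1]
\REQUIRE $\mu\in(0,1)$, \ $h=0.2\eta\sqrt d$, \ $(a,b,c)=(3.4445,-4.7750,2.0315)$, \ $B_{-1}=0$
\STATE $B_t=\mu B_{t-1}+G_t$ and $X_0=B_t/\|B_t\|_F$
\STATE $X_{k+1}=q(X_kX_k^\top)X_k$ for $k=0,\dots,4$, where $q(y)=a+by+cy^2$
\STATE $O_t=X_5$ and $W_{t+1}=W_t-hO_t$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:muon} presupposes $B_t\ne0$, and so do we. The hypotheses and stopping times of \citep{long2026dimension} are the following.

\begin{assumption}[Signal, Noise and Incoherence]\label{ass:source}
Within distance $r_0$ of a saddle point $W^*$, the gradient is $G_t=S_t+E_t$. The signal $S_t$ is generated by a negative curvature $-\lambda$. It has rank $r\ll\min(m,n)$, and its singular vector matrices $U,V$ have row norms at most $\mu_0/\sqrt m$ and $\mu_0/\sqrt n$. The spectral Lipschitz constant may grow like $\sqrt d$. The noise has independent centered sub-Gaussian entries, and $\|E_t\|_\op$ and $\|U^\top E_tV\|_\op$ obey finite bounds with high probability.
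\end{assumption}

\begin{definition}[Escape and Locking]
Write $B_t=D_t+N_t$, where $D_t=\sum_{j=0}^t\mu^{t-j}S_j$ and $N_t=\sum_{j=0}^t\mu^{t-j}E_j$. For a constant $\Ccal>0$, let
\[
\tesc=\inf\{t\ge0:\|W_t-W^*\|_F\ge r_0\},\qquad
\tlock=\inf\{t\ge0:\|D_t\|_\op\ge\Ccal\|E_t\|_\op\,\mu_0/\sqrt m\}.
\]
\end{definition}

For $\eta\le c_1/(a^5\lambda)$, with $c_1$ a constant, Theorem~2 of \citep{long2026dimension} makes three quantitative claims:
\begin{align}
\E[\tlock]&=\Ocal\Big(\frac1{\eta\lambda}\log\frac{\|E\|_\op\,\mu_0}{\lambda\sqrt m}\Big),\tag{I}\label{I}\\
\tesc-\tlock&=\Big\lceil\Ocal\Big(\frac{r_0}{\eta\sqrt d}\Big)\Big\rceil\xrightarrow{d\to\infty}\Ocal(1),\tag{II}\label{II}\\
\text{transverse leakage}&=\Ocal(\eta^2/D).\tag{III}\label{III}
\end{align}
It concludes that the escape is dimension-free.

\begin{remark}[How the Statement Is Read]\label{rem:reading}
We use three conventions.
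\begin{enumerate}
\item The asymptotics are those displayed in \eqref{II}: $d\to\infty$ with $\eta$ and $r_0$ fixed. The signal and the noise may depend on $d$ in any way.
\item Incubation ends at $\tlock\wedge\tesc$, and \eqref{II} concerns the event $\tlock<\tesc$. Assumption~\ref{ass:source} says nothing after escape, and \citep{long2026dimension} also restricts its local analysis to $t<\tlock\wedge\tesc$. The logarithm in \eqref{I} can be negative, so it is understood to be at least $1$. Our bound omits it altogether.
\item Leakage is the mean square of $\eta O_t$ per transverse direction, before the factor $0.2\sqrt d$ is applied. The theorem in \citep{long2026dimension} does not define leakage. The proof of Theorem~4 there measures it along single directions, while Corollary~1 there uses the total transverse displacement.
\end{enumerate}
\end{remark}

Let $\Pi$ be the orthogonal projection onto the span of $u_1v_1^\top,\dots,u_rv_r^\top$, where $u_i,v_i$ are the columns of $U,V$.

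\begin{theorem}[Dimension-Free Escape]\label{thm:main}
Run Algorithm~\ref{alg:muon} on arbitrary gradients. If $d\ge(100r_0/\eta)^2$, then
\[
\tesc\le1\qquad\text{on every trajectory.}
\]
In particular, under Assumption~\ref{ass:source} and $\eta\le c_1/(a^5\lambda)$, the following hold for all such $d$.

\textbf{Phase I (Incubation):} $\displaystyle\E[\tlock\wedge\tesc]\le\frac{c_1}{a^5}\cdot\frac1{\eta\lambda}$.

\textbf{Phase II (Ejection):} If $\tlock<\tesc$, then $\displaystyle\tesc-\tlock=\Big\lceil\frac{100r_0}{\eta\sqrt d}\Big\rceil=1$.

\noindent Moreover, for all $d$ and $t$, and every orthonormal basis $A_1,\dots,A_{D-r}$ of $\ker\Pi$,
\[
\frac1{D-r}\sum_{j}\ip{\eta O_t}{A_j}^2\le\frac{a^{10}\eta^2}{D-r}=\Ocal(\eta^2/D).
\]
\end{theorem}

This is the theorem of \citep{long2026dimension} as read in Remark~\ref{rem:reading}. Nothing in the rest of this subsection is needed for its proof.

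When $\eta\sqrt d$ is small compared with $r_0$, escape can take many steps and their directions matter. We then need an explicit relation between $S_t$ and $W_t$. We use the quadratic model
\begin{equation}\label{eq:quad}
S_t=-\lambda\,\Pi(W_t-W^*),
\end{equation}
whose rank-one case is the model simulated in \citep{long2026dimension}.

\begin{theorem}[Two Phases in Every Dimension]\label{thm:finite}
Let $d$ and $\eta>0$ be arbitrary, and let $\nu>0$ and $\ell\ge0$. Consider a trajectory on which, for $t<\tesc$, equation \eqref{eq:quad} holds, $\|E_t\|_\op\le\nu$ and $\|E_tV\|_F\le\ell$. (The last bound always holds with $\ell=\nu\sqrt r$.) Put
\[
s_t=\|D_t\|_F,\qquad\beta=\frac{\nu\sqrt d}{1-\mu},\qquad\gamma=\frac{(1-\mu)\eta\lambda}{200\nu}.
\]
Suppose that $s_t>10^4\ell/(1-\mu)$ for some $t<\tesc$, and let $\tseed$ be the first such time. Define
\[
\tau_F=\inf\{t:\tseed\le t<\tesc,\ s_t\ge\beta\},\qquad
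K(\theta)=\Big\lceil\Big(1+\frac1\gamma\Big)\log^+\frac\theta{s_{\tseed}}\Big\rceil.
\]

\textbf{Phase I (Geometric Growth):} We have
\[
\tau_F\wedge\tesc\le\tseed+K\Big(\frac{\lambda r_0}{1-\mu}\Big),
\]
and, if $\Ccal\mu_0\le\sqrt m$,
\begin{equation}\label{eq:lock}
\tlock\wedge\tesc\le\tseed+K\Big(\frac{\Ccal\sqrt r\,\nu\mu_0}{\sqrt m}\Big).
\end{equation}

\textbf{Phase II (Ballistic Ejection):} If $\tau_F<\infty$, then
\[
\tesc-\tau_F\le\Big\lceil\frac{200\,r_0}{(1-\mu)\,\eta\sqrt d}\Big\rceil.
\]
\end{theorem}

\begin{remark}[Comparison with \eqref{I} and \eqref{II}]
If $\tseed=0$, then $s_{\tseed}=\lambda\|\Pi(W_0-W^*)\|_F$. In that case \eqref{eq:lock} is a pathwise form of \eqref{I}, with the noise level and the initial displacement made explicit. Phase II is \eqref{II} with the locking threshold raised to $\beta$, our bound on $\|N_t\|_F$. Adding the two phases bounds $\tesc-\tseed$ by an expression that does not increase with $d$.
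\end{remark}

\begin{proposition}[The Stronger Readings Are False]\label{prop:false}
Fix $\mu\in(0,1/2]$ and $\Ccal,c_1>0$. Each of the following occurs in an instance of Assumption~\ref{ass:source} with $m=n=d$, $r=r_0=1$, $\mu_0\le\sqrt2$ and $\eta\le c_1/(a^5\lambda)$, in which \eqref{eq:quad} holds on the whole space and the noise is i.i.d.\ in time.
\begin{enumerate}
\item[(a)] \textbf{\eqref{I} fails without stopping.} With $\eta,\lambda$ fixed and $d\to\infty$, we have $\tlock\to\infty$ in probability, while the right side of \eqref{I} stays bounded in probability.
\item[(b)] \textbf{\eqref{I} is not uniform in $\eta$, even when stopped.} With $d,\lambda$ and the noise fixed, $\E[\tlock\wedge\tesc]\ge(97\eta\sqrt d)^{-2}$. This is not $\Ocal(1/\eta)$ as $\eta\to0$.
\item[(c)] \textbf{\eqref{II} is not uniform in $\eta$.} Fix any integer $T\ge1$, and choose $\eta$ so that $r_0/(\eta\sqrt d)=200\sqrt T/(1-\mu)$. Then $\Prob(\tlock=0,\ \tesc>T)\to1$ as $d\to\infty$.
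\item[(d)] \textbf{\eqref{III} fails for the total transverse displacement.} With $\eta,\lambda$ fixed and $d\to\infty$, we have $\Prob(\tlock=0)\to1$ and, in probability,
\[
\|(I-\Pi)(W_1-W^*)\|_F^2=\Big(\frac{a^{10}}{25}+o(1)\Big)\eta^2d,\qquad
\frac{\|\Pi(W_1-W_0)\|_F}{\|W_1-W_0\|_F}\to0.
\]
\end{enumerate}
\end{proposition}

In part (d), the step taken after locking is asymptotically orthogonal to the signal. This refutes the confinement to a ray described in Theorem~2 and Corollary~1 of \citep{long2026dimension}.

\subsection{Technical Overview}\label{sec:overview}

\textbf{The Length of a Step.} The quadratic $q$ has minimum $a-b^2/(4c)>0.638$. Each Newton--Schulz iteration therefore keeps at least that fraction of the Frobenius norm, and five iterations keep more than a tenth. The step has length at least $\eta\sqrt d/50$, which eventually exceeds the diameter of the ball. This is the whole argument for the time bounds in Theorem~\ref{thm:main}.

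\textbf{The Direction of a Step.} The update is the normalized momentum multiplied by a positive definite matrix whose condition number is bounded by an absolute constant. It thus correlates with the signal once the signal dominates the projected noise. We track $\|D_t\|_F$ instead of the position because the momentum term then has a favorable sign and can be dropped. The factor $\sqrt d$ in the step cancels the one in $\|E_t\|_F\le\sqrt d\,\|E_t\|_\op$, which leaves the dimension-free rate $\gamma$.

\textbf{The Counterexamples.} When Gaussian noise dominates in Frobenius norm, all singular values of $X_0$ tend to zero as $d\to\infty$. The iteration then reduces to multiplication by $a^5$, and it does not filter the noise.

\section{Limitations and Open Problems}

\textbf{Exit Versus Descent:} The time $\tesc$ records distance travelled and says nothing about the loss. Theorem~\ref{thm:main} holds equally at a local minimum. This is a limitation of the notion of escape that we inherit.

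\textbf{Weak Signals and Small Steps:} Theorem~\ref{thm:finite} needs \eqref{eq:quad} and does not bound $\tseed$. In example (b) the signal stays zero forever, so any such bound needs a further hypothesis on the noise. Finding a natural one for heteroskedastic noise remains open.

\textbf{Constants and Scope:} We chose constants for ease of verification. The bound $17/25$ of \citep{peng2026} would replace $100$ by $15$ in Theorem~\ref{thm:main}. The lower bound for AdamW in \citep{long2026dimension} is a separate theorem, which we do not address.

\section{Conclusion}

Muon leaves a fixed ball in a dimension-free time because its step has length of order $\eta\sqrt d$, whatever the gradient. No subspace alignment is needed, and at the original locking threshold alignment can fail. For smaller steps and a sufficiently strong signal, positivity of the same quadratic gives the two-phase bound.

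\appendix

\section{Formal Lemmas and Proofs}\label{app:proofs}

\subsection{The Supporting Lemma}

The time bounds of Theorem~\ref{thm:main} use only part (1) of the following lemma.

\begin{lemma}[Newton--Schulz as a Bounded Preconditioner]\label{lem:ns}
There is a fixed polynomial $p$, with $p(0)=a^5$, such that
\[
O_t=\frac{M_tB_t}{\|B_t\|_F},\qquad M_t=p(X_0X_0^\top).
\]
The symmetric matrix $M_t$ satisfies \textup{(1)} $M_t\succeq\frac1{10}I$ and \textup{(2)} $M_t\preceq a^5I\preceq485I$.
\end{lemma}

\begin{proof}
Put $p_0=1$ and $p_{k+1}(y)=q\big(yp_k(y)^2\big)p_k(y)$. By induction $X_k=p_k(X_0X_0^\top)X_0$, so we take $p=p_5$.

(1) Completing the square gives, for all real $y$,
\[
q(y)=c\Big(y+\frac b{2c}\Big)^2+a-\frac{b^2}{4c}>0.638.
\]
Hence $p(y)>0.638^5>1/10$.

(2) Let $\rho(x)=xq(x^2)$. We claim that $\rho$ maps $[0,5/4]$ into itself. It is nonnegative there because $q>0$. Its second derivative $x(6b+20cx^2)$ changes sign once for $x>0$, at a point $x_*\in(0.8,0.9)$. On $[0,x_*]$, the function $\rho$ is concave and lies below its tangent at $0.55$. Since $\rho(0.55)<1.21$ and $0<\rho'(0.55)<0.05$, we get $\rho<1.23$ there. On $[x_*,5/4]$ it is convex, and $\rho(5/4)<1.18$. This proves the claim.

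Since $\|X_0\|_F=1$, each eigenvalue of $X_0X_0^\top$ is $x_0^2$ for some $x_0\in[0,1]$. The numbers $x_k=x_0p_k(x_0^2)$ satisfy $x_{k+1}=\rho(x_k)$, so they stay in $[0,5/4]$. On that interval $b+cx^2<0$, and hence $q(x^2)\le a$. Thus $p(x_0^2)=\prod_{k=0}^4q(x_k^2)\le a^5<485$.
\end{proof}

\subsection{Proofs of the Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:ns}(1),
\[
\|W_1-W_0\|_F=h\|O_0\|_F\ge\frac h{10}=\frac{\eta\sqrt d}{50}\ge2r_0.
\]
So $W_0$ and $W_1$ cannot both be at distance less than $r_0$ from $W^*$. That is, $\tesc\le1$.

Phase I follows because $\tlock\wedge\tesc\le1\le c_1/(a^5\eta\lambda)$. If $\tlock<\tesc$, then $\tlock=0$ and $\tesc=1$, which gives Phase II. Finally, Bessel's inequality and Lemma~\ref{lem:ns}(2) give $\sum_j\ip{O_t}{A_j}^2\le\|O_t\|_F^2\le a^{10}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
For $t<\tesc$, summing geometric series gives
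\begin{equation}\label{eq:apriori}
s_t<\frac{\lambda r_0}{1-\mu},\qquad\|N_t\|_F\le\beta,\qquad\|N_tV\|_F\le\frac\ell{1-\mu}.
\end{equation}

\textbf{Step 1: A Scalar Recursion.} We show by induction that
\begin{equation}\label{eq:rec}
s_{t+1}\ge s_t+\gamma\,(s_t\wedge\beta)\qquad\text{whenever }t\ge\tseed\text{ and }t+1<\tesc.
\end{equation}
Set $D_{-1}=0$ and $s_{-1}=0$. At such a time $t$ we have $s_t\ge s_{t-1}$ and $s_t>10^4\ell/(1-\mu)$. For $t=\tseed$ this holds because $\tseed$ is a first hitting time, and for later $t$ it follows from the earlier cases of \eqref{eq:rec}.

By \eqref{eq:quad},
\[
D_{t+1}-D_t=\mu(D_t-D_{t-1})+\lambda h\,\Pi O_t.
\]
Let $A=D_t/s_t$, so that $\|A\|_F=1$ and $A=\Pi A=AVV^\top$. Pairing the last display with $A$ and using Cauchy--Schwarz twice gives
\[
s_{t+1}-s_t\ge\ip A{D_{t+1}-D_t}\ge\mu(s_t-s_{t-1})+\lambda h\ip A{O_t}\ge\lambda h\,\frac{\ip A{M_tB_t}}{\|B_t\|_F}.
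\]
By Lemma~\ref{lem:ns} and \eqref{eq:apriori}, the numerator satisfies
\[
\ip A{M_tB_t}=s_t\ip A{M_tA}+\ip{AV}{M_tN_tV}\ge\frac{s_t}{10}-\frac{485\,\ell}{1-\mu}\ge\frac{s_t}{20}.
\]
The denominator is at most $s_t+\beta\le2\max(s_t,\beta)$. Since $\lambda h/40=\gamma\beta$, this proves \eqref{eq:rec}.

\textbf{Step 2: Geometric Growth.} Let $0<\theta\le\beta$. From $\tseed$ on, while $s_t<\theta$, each step inside the ball multiplies $s_t$ by at least $1+\gamma$. Also $\log(1+\gamma)\ge\gamma/(1+\gamma)$. Hence, by time $\tseed+K(\theta)$, either the trajectory has escaped or $s_t\ge\theta$ at some $t\ge\tseed$.

Take $\theta=\beta\wedge\frac{\lambda r_0}{1-\mu}$. Before escape, \eqref{eq:apriori} shows that $s_t\ge\theta$ forces $s_t\ge\beta$. As $K$ is nondecreasing, the bound on $\tau_F\wedge\tesc$ follows.

For \eqref{eq:lock}, take $\theta=\Ccal\sqrt r\,\nu\mu_0/\sqrt m$, which is at most $\nu\sqrt r\le\beta$. Since $D_t$ has rank at most $r$, the inequality $s_t\ge\theta$ implies $\|D_t\|_\op\ge s_t/\sqrt r\ge\Ccal\|E_t\|_\op\,\mu_0/\sqrt m$.

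\textbf{Step 3: Ballistic Ejection.} From $\tau_F$ on, each step inside the ball adds at least $\gamma\beta=\eta\lambda\sqrt d/200$ to $s_t$. Remaining inside for $\lceil200r_0/((1-\mu)\eta\sqrt d)\rceil$ further steps would contradict the first bound in \eqref{eq:apriori}.
\end{proof}

\section{Proof of Proposition~\ref{prop:false}: Counterexamples}\label{app:counter}

Take $W^*=0$ and $r_0=1$. In this appendix, limits and the symbols $o(\cdot)$ and $\Ocal(\cdot)$ are in probability as $d\to\infty$, with the time index fixed. Matrix errors are measured in Frobenius norm unless stated otherwise.

Parts (a), (c) and (d) use $u=v=d^{-1/2}(1,\dots,1)^\top$, $\mu_0=1$ and $E_t=\sigma Z_t$, where the $Z_t$ are independent matrices with i.i.d.\ $\mathcal N(0,d^{-2})$ entries. We use one standard fact \citep[Theorem~II.13]{davidson2001}: a $d\times d$ matrix of independent standard Gaussians has operator norm greater than $2\sqrt d+x$ with probability at most $e^{-x^2/2}$, for every $x>0$. This fact and Chebyshev's inequality give
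\begin{equation}\label{eq:gauss}
\Prob\big(\|Z_t\|_\op\le3/\sqrt d\big)\to1,\qquad\ip{Z_j}{Z_t}\to\delta_{jt}.
\end{equation}

\begin{lemma}[Linearization under Gaussian Noise]\label{lem:lin}
Let $\kappa_t=(\sum_{j=0}^t\mu^{2j})^{1/2}\ge1$. If $\|D_t\|_F=o(\sigma)$, then
\[
\frac{\|B_t\|_F}\sigma\to\kappa_t,\qquad\|M_t-a^5I\|_\op\to0,\qquad
O_t=\frac{a^5}{\kappa_t}\sum_{j=0}^t\mu^{t-j}Z_j+o(1).
\]
\end{lemma}

\begin{proof}
We have $B_t/\sigma=\sum_{j\le t}\mu^{t-j}Z_j+o(1)$. By \eqref{eq:gauss}, its Frobenius norm tends to $\kappa_t$ and its operator norm tends to $0$. So $\|X_0\|_\op\to0$, and $\|p(X_0X_0^\top)-p(0)I\|_\op\to0$ by continuity of $p$. Now substitute in $O_t=M_tB_t/\|B_t\|_F$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
(a) Take $\sigma=d$, so that $E_t$ has standard Gaussian entries, and take $W_0=0$. We show by induction that $y_t=u^\top W_tv\to0$ for every $t$. Suppose this holds up to time $t$. Then $\|D_t\|_F\to0$ and $\|B_t\|_\op=\Ocal(\sqrt d)$. Also $u^\top B_tv=\Ocal(1)$, because each $u^\top E_jv$ is standard Gaussian. Lemma~\ref{lem:lin} gives
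\[
u^\top M_tB_tv=a^5u^\top B_tv+o(\sqrt d)=o(\sqrt d),\qquad\|B_t\|_F=(\kappa_t+o(1))d.
\]
Since $h=0.2\eta\sqrt d$, we get $y_{t+1}-y_t=o(1)$, which completes the induction.

Thus $\|D_t\|_\op\to0$ for every $t$. On the other hand, \eqref{eq:gauss} and $\|E_t\|_\op\ge\|E_t\|_F/\sqrt d$ show that $\|E_t\|_\op/\sqrt d\in[1/2,3]$ with probability tending to $1$. Hence $\Prob(\tlock>T)\to1$ for every $T$, while the logarithm in \eqref{I} stays bounded.

(b) Take $d\ge2$, $u=v=(d-1)^{-1/2}(1,\dots,1,0)^\top$, $\mu_0=\sqrt2$ and $W_0=0$. Let $E_t=\xi_te_de_d^\top$, where the $\xi_t$ are independent uniform signs. By induction, $B_t$ and $W_t$ are multiples of $e_de_d^\top$ and $S_t=0$. So $\tlock=\infty$.

Since $\sum_{j=1}^t\mu^j<1$, the $(d,d)$ entry of $B_t$ is nonzero and has sign $\xi_t$. Therefore $O_t=p(1)\xi_te_de_d^\top$. The $(d,d)$ entry of $W_t$ is thus a simple random walk with step $hp(1)\le97\eta\sqrt d$. A walk with unit steps started at $0$ has expected exit time $k^2$ from $(-k,k)$, for each positive integer $k$. Hence
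\[
\E[\tesc]=\Big\lceil\frac1{hp(1)}\Big\rceil^2\ge(97\eta\sqrt d)^{-2}.
\]

(c) Take $\sigma=\sqrt d$, $\lambda=1$ and $W_0=\frac12uv^\top$. Then $\|D_0\|_\op=1/2$, while the locking threshold is at most $3\Ccal/\sqrt d$ with probability tending to $1$. So $\Prob(\tlock=0)\to1$.

The prescribed $\eta$ tends to $0$, so it meets the step size condition for large $d$. It gives $h=(1-\mu)/(1000\sqrt T)$. By Lemma~\ref{lem:ns}(2), $\|W_t\|_F\le\frac12+485ht$, so $\|D_t\|_F=\Ocal(1)=o(\sigma)$. For each $k\le T$, Lemma~\ref{lem:lin} yields
\[
W_0-W_k=ha^5\sum_{j<k}w_{jk}Z_j+o(1),\qquad0\le w_{jk}=\sum_{t=j}^{k-1}\frac{\mu^{t-j}}{\kappa_t}\le\frac1{1-\mu}.
\]
The $Z_j$ are asymptotically orthonormal by \eqref{eq:gauss}. Therefore
\[
\max_{k\le T}\|W_k\|_F\le\frac12+\frac{485\,h\sqrt T}{1-\mu}+o(1)=0.985+o(1),
\]
and $\Prob(\tesc>T)\to1$. As $T$ is arbitrary and $r_0/(\eta\sqrt d)$ is proportional to $\sqrt T$, no constant independent of $\eta$ and $d$ makes \eqref{II} true.

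(d) Keep $\sigma$, $\lambda$ and $W_0$ from (c), but fix $\eta\le c_1/a^5$. Again $\Prob(\tlock=0)\to1$. Lemma~\ref{lem:lin} gives $O_0=a^5Z_0+o(1)$, where $\|Z_0\|_F\to1$ and $\|\Pi Z_0\|_F\le\|Z_0\|_\op\to0$. Both assertions follow from $W_1-W_0=-hO_0$, $(I-\Pi)W_0=0$ and $h^2=\eta^2d/25$.
\end{proof}

\end{document}
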